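# Derivative-free iterations with point-wise coefficients can have meagre, intermingled basins at simple roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence domains of the iterations M4, M6, M7 and M8 of Zhanlav and Otgondorj, whose coefficients are point-wise quotients of residual vectors. For M4 we construct an open set of real entire planar systems with any prescribed number of simple roots whose basins have three properties. Each basin has Lebesgue density one at its root. Each is meagre, so it contains no disc. Every open set that meets one of them in positive measure meets all of them in positive measure. For M6, M7 and M8 we give a planar system with a simple root at which the basin has density one while its interior has density zero.

*Mathematics Subject Classification:* 65H10, 37N30, 37C70.

*Key Words and Phrases:* Nonlinear system, Point-wise division, Convergence domain, Intermingled basins.

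## 1. Introduction

A scalar multipoint method can be transferred to systems by reading its quotients of function values component by component [1, 2]. Zhanlav and Otgondorj [1] obtain derivative-free iterations in this way and report wide convergence domains. Their test systems are cyclically symmetric and their initial vectors have equal components, so the computed orbits are those of a scalar method. In a general system, however, each denominator $F_i(x)$ vanishes on a hypersurface through the solution. This suggests a question: *must the convergence domain of such an iteration contain a ball, even one that is not centred at the root?*

We show that it need not. For the two-step method M4, an open set of real entire planar systems has simple roots with meagre basins. A random initial point near such a root converges to it with probability close to one. Nevertheless, arbitrarily close to almost every successful initial point there are sets of positive measure that converge to each of the other roots in question. The examples include polynomial systems, and direct sums give examples in every dimension $n\ge2$. For the three-step methods we prove a weaker result, in terms of density, on one explicit system.

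Riddled and intermingled basins go back to [3, 4]. Kan's example [4] persists under perturbations that preserve the boundary of an annulus [5], and related rational maps are studied in [6]. The closest work in technique is that of Fakhari, Homburg and van Strien [7], who treat skew products with attracting circles. They discard orbits that approach degenerate fibres, expand curves inside a cone field, and use poles to pass between basins. We use these ideas too, together with the induced map on directions at a superattracting point [8]. Our attractors are simple roots, so a perturbation need not preserve any symmetry or invariant curve.

In root-finding, the closest result is due to Garijo and Jarque [9], who use the theory of maps with a denominator [10]. For the real secant method, a polynomial root of even multiplicity lies on the boundary of the basin of every simple root. Each simple root, however, attracts a whole neighbourhood. We know of no earlier proof of intermingled basins at simple roots of a root-finding iteration.

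Section 2 contains the local analysis common to the four methods. Sections 3 and 4 treat the two-step and three-step iterations. Section 5 constructs the open set of systems.

## 2. The iterations near a simple root

Let $F:\mathbb R^2\to\mathbb R^2$ be *real entire*, that is, the restriction of a holomorphic map of $\mathbb C^2$. Let $\gamma\ne0$. Products and quotients of vectors are point-wise. Put

$$
w=x+\gamma F(x),\qquad D=[x,w;F]=\int_0^1F'(x+s(w-x))\,ds,\qquad y=x-D^{-1}F(x),
$$
$$
\Theta=\frac{F(y)}{F(x)},\quad R=\frac{F(y)}{F(w)},\quad T=\mathbf 1+\Theta+R,\quad z=y-TD^{-1}F(y),\quad S=\frac{F(z)}{F(y)}.
$$

The methods of [1, Table 5] iterate a map $\Phi$. For M4, $\Phi(x)=z$. For the others, $\Phi(x)=z-HD^{-1}F(z)$, where

$$
\begin{aligned}
\text{M6:}\quad&H=T,\\
\text{M7:}\quad&H=T+\Theta R+S,\\
\text{M8:}\quad&H=T+\Theta R-(\Theta+R)(\Theta^2+R^2)+(\mathbf 1+2(\Theta+R))S.
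\end{aligned}
$$

The basin $\mathcal B(x^*)$ of a root $x^*$ consists of the points whose iterates are all defined and converge to $x^*$.

Place a simple root at the origin, write $e=x$, and expand
$$F(e)=J\bigl(e+Q(e,e)\bigr)+O(|e|^3),$$
with $Q$ symmetric and bilinear. Define

$$
K=I+\gamma J,\qquad q=Q(e,Ke),\qquad Lv=Q(e+Ke,v)-\Bigl(\frac{Jq}{Je}+\frac{Jq}{JKe}\Bigr)v .
$$

Since $D=J(I+Q(e+Ke,\cdot))+O(|e|^2)$, we have $y=q+O(|e|^3)$. The leading term of $\Phi$ is therefore

$$
G=Lq\ \ \text{(M4)},\qquad G=L^2q\ \ \text{(M6)},\qquad G=L^2q-\frac{JLq}{Jq}\,Lq\ \ \text{(M7, M8)}. \tag{2.1}
$$

It is homogeneous of degree $p=3$ for M4 and $p=4$ otherwise.

REMARK 1. In our coupled examples $G\not\equiv0$, so the orders stated in [1] do not hold for them. We use none of the convergence theorems of [1].

The denominators in (2.1) are the components of $Je$ and $JKe$, and for M7 and M8 also those of $Jq$. Assume that neither $G$ nor any denominator vanishes identically. Let $Z$ be the finite, nonempty set of lines through the origin on which $G$ or a denominator vanishes. After clearing denominators and common factors, $G$ induces an analytic map $g$ of the circle $\mathbb R/\pi\mathbb Z$ of lines.

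We call the root *expanding* if $|g'|>1$ everywhere, with angles measured in some inner product. The following formula will be used to check this. Take the norm $|e_2-\omega e_1|$, where $\operatorname{Im}\omega>0$, and put $t=e_2/e_1$. Suppose that $g$ is induced by a homogeneous polynomial map $V$ with no nontrivial real zero. If $t_j$ are the zeros of $V_2(1,t)-\omega V_1(1,t)$, differentiation of its argument gives

$$
g'=\frac{|t-\omega|^2}{\operatorname{Im}\omega}\sum_j\frac{\operatorname{Im}t_j}{|t-t_j|^2},\qquad \deg g=\sum_j\operatorname{sign}\operatorname{Im}t_j. \tag{2.2}
$$

For the rest of this section the root is expanding. Fix $1<\lambda<\min|g'|$ and $\Lambda>\max|g'|$. Use polar coordinates $e=ru(\theta)$ for the chosen inner product, and put $\rho=-\log r$. A subscript $+$ marks the coordinates of $\Phi(e)$. Angles are compared modulo $\pi$.

A *horizontal arc* is a $C^1$ graph $r=r(\theta)>0$ with $|d\rho/d\theta|\le r^{-1/2}$. Its *width* is the length of its $\theta$-interval, and its *height* is $\sup r$.

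LEMMA 1. *There are $\eta\in(0,1/8]$ and $r_0>0$ with the following property. Suppose that a horizontal arc has height at most $h\le r_0$ and that $\operatorname{dist}(\theta,Z)\ge h^\eta$ on it. Then $\Phi$ is defined near the arc and maps it onto a horizontal arc of height at most $h^2$. Moreover,*
$$\lambda\le|d\theta_+/d\theta|\le\Lambda,\qquad|\theta_+-g(\theta)|\le h^{3/4}.$$

*Proof.* The functions
$$F(x)/r,\quad F(w)/r,\quad F(y)/r^2,\quad D^{-1}F(y)/r^2,\quad (y-D^{-1}F(y))/r^3$$
are analytic in $(r,\theta)$ up to $r=0$. Hence $\hat z=z/r^3$ is a polynomial, with analytic coefficients, in the reciprocals of the components of the first two.

Write $F(z)=\bar J(z)z$, where $\bar J(z)=\int_0^1F'(sz)\,ds$. The matrix $(I-D^{-1}\bar J(z))/r$ is analytic in $r$, $\theta$ and $r^2\hat z$. Thus $\Phi/r^p$ is a polynomial in the reciprocals of the rescaled denominators, with coefficients analytic in these variables. At $r=0$ it equals $G(u(\theta))$.

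Let $\delta=\operatorname{dist}(\theta,Z)\ge r^{1/8}$, with $r$ small. Each rescaled denominator then has modulus at least $\delta^2/C$. Consequently, for fixed constants $C$ and $N$,

$$
\Phi=r^p(G+E),\qquad |E|+|\partial_\rho E|+|\partial_\theta E|\le Cr\delta^{-N},
$$
$$
|G|\ge\delta^N/C,\qquad |G|+|\partial_\theta G|\le C\delta^{-N}.
$$

Choose first $\eta$ and then $r_0$ small. For $\delta\ge r^\eta$ we obtain $0<r_+\le r^2$, $|\partial_\rho\rho_+|\le5$ and $|\partial_\theta\rho_+|\le r^{-1/4}$. Also, $\theta_+-g(\theta)$ and its first derivatives in $(\rho,\theta)$ are bounded by $r^{3/4}$. Along the arc it follows that

$$
\frac{d\theta_+}{d\theta}=g'+O(r^{1/4}),\qquad \Bigl|\frac{d\rho_+}{d\theta_+}\Bigr|\le6r^{-1/2}\le r_+^{-1/2}.\qquad\square
$$

Let $\mathcal D$ be the set of points with $0<r\le r_0$ whose successive angles satisfy

$$
\operatorname{dist}(\theta_k,Z)\ge17\,r^{\eta2^k}\qquad(k\ge0).
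$$

By the estimate just proved, their iterates are defined and $r_k\le r^{2^k}$. Thus $\mathcal D$ lies in the basin.

LEMMA 2. *If $r_0$ is small enough, there is $C_0$ such that, on every horizontal arc of width at most $\pi$ and height at most $h\le r_0$, the points outside $\mathcal D$ have $\theta$-measure at most $C_0h^\eta$. In particular, $\mathcal D$ fills a proportion $1-O(r^\eta)$ of the disc of radius $r$.*

*Proof.* At step $k$, remove the angles within $17h^{\eta2^k}$ of $Z$. Apply Lemma 1 to the remaining pieces, and divide their images into arcs of width at most $\pi$. Each arc produces at most $M=(|Z|+2)(\Lambda+1)$ new arcs. Points that are never removed belong to $\mathcal D$.

Pulling back does not increase angular measure, so the total loss is at most
$$34(|Z|+1)\sum_{k\ge0}M^kh^{\eta2^k}.$$
This is $O(h^\eta)$ when $Mr_0^\eta\le1/2$. The last assertion follows by applying the bound to semicircles. $\square$

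Call $\theta_*\in Z$ *free* if it has a $g$-preimage outside $\bigcup_{j\ge0}g^j(Z)$.

LEMMA 3. *Let $\theta_*$ be free, and let $U$ be an open set meeting $\mathcal D$. For arbitrarily small $h$, some iterate of $\Phi$ maps a circular arc in $U$, centred at the root, diffeomorphically onto a horizontal arc of height at most $h$ over $[\theta_*-h^\eta,\theta_*+h^\eta]$, modulo $\pi$.*

*Proof.* A *descendant* will mean an arc obtained by repeatedly passing to subarcs and applying Lemma 1.

Start with a short circular arc through a point of $U\cap\mathcal D$ of radius $r$, and put $h_k=r^{2^k}$. Its width grows geometrically until, at some step $k$, it comes within $h_k^\eta$ of $Z$. By the definition of $\mathcal D$, its width is then at least $16h_k^\eta$. Shortening the initial arc makes $k$ arbitrarily large. So there are descendants of height at most $h$ and width at least $16h^\eta$, with $h$ arbitrarily small.

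Next we increase the width to a fixed size. Choose $m$ with $\lambda^m\ge8$, and put $Z_m=\bigcup_{j<m}g^{-j}(Z)$. Let $\ell_0$ be half the least gap between points of $Z_m$. Take $h$ so small that $16h^\eta\le\ell_0$ and $m\Lambda^mh^{3/4}\le h^\eta$.

An interval of length $\ell\in[16h^\eta,\ell_0]$ has an end quarter at distance at least $\ell/8$ from $Z_m$. Since $g$ expands, the images of this quarter under $g^j$, $j<m$, stay at least $2h^\eta$ from $Z$. The actual angles differ from these images by at most $m\Lambda^mh^{3/4}$. Lemma 1 therefore applies $m$ times and gives a descendant of width at least $2\ell$. Repeating this, and trimming when necessary, we obtain descendants of width $\ell_0$ and arbitrarily small height.

Finally, let $\varphi$ be a preimage of $\theta_*$ outside the forward orbit of $Z$. Choose $m'$ so that $g^{-m'}(\varphi)$ is $\ell_0/4$-dense. The finite set $\bigcup_{j\le m'}g^{-j}(\varphi)$ has positive distance from $Z$. For small $h$, a descendant of width $\ell_0$ and height at most $h$ contains a subarc of angular radius $h^\eta$ centred at some $\varphi_0\in g^{-m'}(\varphi)$. Its image has height at most $h^2$ and covers the interval about $g(\varphi_0)$ of radius $h^\eta-h^{3/4}\ge(h^2)^\eta$. Repeating this step $m'+1$ times in all proves the lemma. $\square$

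We say that an open set $U$ *reaches* a segment if iterates of $\Phi$ map circular arcs in $U$ diffeomorphically onto curves that are arbitrarily $C^1$-close to the segment.

LEMMA 4. *Every expanding root $x^{**}$ has a capture radius $d_0>0$, depending only on its constants $\eta,r_0,C_0$, with the following property. Suppose that $U$ reaches a unit segment whose midpoint is within $d_0$ of $x^{**}$, by curves that avoid $x^{**}$. Then $U\cap\mathcal B(x^{**})$ has positive measure. Lengths refer to the inner product chosen at $x^{**}$.*

*Proof.* Require $5d_0\le\min(r_0,1/4)$ and $C_0(5d_0)^\eta<1$. Take a curve $\Phi^k(\Gamma)$ whose tangent direction is almost constant and whose distance from $x^{**}$ lies in $(0,2d_0)$. Consider its part within angle $2/3$ of the nearest point, as seen from $x^{**}$. This part has height at most $4d_0$. It satisfies $|d\rho/d\theta|<1$, because $2/3<\pi/4$.

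The images of all nearby arcs concentric with $\Gamma$ therefore contain horizontal arcs of width $1$ and height at most $5d_0$. By Lemma 2 they meet $\mathcal B(x^{**})$ in positive length. So do the concentric arcs themselves, since $\Phi^k$ is Lipschitz near $\Gamma$. Fubini's theorem completes the proof. $\square$

## 3. Two-step iterations

In this section $\Phi$ is the map of M4. Let $\Delta_0$ be the product of the four linear forms $(Je)_i$ and $(JKe)_i$, and put $V_0=\Delta_0G$. We call a simple root *strictly expanding* if:

1. the four forms are pairwise linearly independent;
2. $V_0$ has no nontrivial real zero;
3. the root is expanding and $|\deg g|\ge5$.

These are open conditions on $(J,Q)$. Section 5 shows that they can be met.

Under these conditions $Z$ consists of four lines, and each $\theta_*\in Z$ is free. To see this, select in the orbit of each element of $Z$ the first preimage of $\theta_*$ that occurs, if there is one. Any later preimage is the one selected for $\theta_*$ itself. So at most four preimages of $\theta_*$ lie in the forward orbit of $Z$, whereas there are at least five.

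In Lemmas 5–7 the origin is strictly expanding. We first describe $\Phi$ all the way up to its poles.

LEMMA 5. *Near $r=0$ there are analytic coordinates $(r,\varphi)$, with $\varphi=\theta+O(r)$, in which*
$$\Phi=r^3\chi(r,\varphi)\,G(u(\varphi)). \tag{3.1}$$
*Here $\chi$ is a scalar analytic function with $\chi(0,\varphi)=1$.*

*Proof.* Put $\Delta=r^{-4}F_1(x)F_2(x)F_1(w)F_2(w)$. Then $\Phi=r^3V/\Delta$, where $V$ and $\Delta$ are analytic in $(r,\theta)$ and reduce to $V_0(u)$ and $\Delta_0(u)$ at $r=0$. Since $V_0(u)\ne0$ and $g'\ne0$, the equation $g(\varphi)=\arg V$ defines the coordinate $\varphi$. In this coordinate $V$ is an analytic scalar multiple of $V_0(u(\varphi))$.

The zeros of $\Delta_0(u(\theta))$ are simple, so they continue to analytic curves on which $\Delta=0$. The $i$th component of $\Phi$ has only the denominators $F_i(x)$ and $F_i(w)$. Hence one component of $V$ vanishes along each of these curves, and $\varphi$ is constant along it. It follows that $\Delta/\Delta_0(u(\varphi))$ is analytic. Both scalar factors equal $1$ at $r=0$. $\square$

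LEMMA 6. *Let $\Omega=\{0<r\le r_1\}$, with $r_1$ small. Almost every point whose orbit stays in $\Omega$ has an iterate in $\mathcal D$.*

*Proof.* A $C^2$ expanding circle map preserves a measure with a continuous positive density ([11]; see also [12, §5.1]). Let $\psi$ be this density for $g$, and put $d\mu=\psi(\theta)\,d\rho\,d\theta$. Lemma 2 gives $\mu(\Omega\setminus\mathcal D)<\infty$.

For a Borel set $E\subset\Omega$, let $m(\theta)$ be the $d\rho$-measure of its intersection with the whole line $\theta$. Then $\mu(E)=\int_0^\pi m\psi\,d\theta$. By (3.1), for fixed $\varphi\notin Z$ the map $r\mapsto\Phi$ is injective into the line $g(\varphi)$, and $d\rho_+/d\rho=3+O(r_1)$. Hence, uniformly in $E$ as $r_1\to0$,

$$
\mu(\Omega\cap\Phi^{-1}E)\le\Bigl(\frac13+o(1)\Bigr)\int_0^{2\pi}m(g(\varphi))\psi(\varphi)\,d\varphi=\Bigl(\frac23+o(1)\Bigr)\mu(E).
$$

Now let $E$ be the set of points whose whole orbit lies in $\Omega\setminus\mathcal D$. It has finite $\mu$-measure and is contained in $\Omega\cap\Phi^{-1}E$. Therefore $\mu(E)=0$. $\square$

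LEMMA 7. *An open set meeting $\mathcal D$ reaches every compact segment of either coordinate axis that does not contain the root. The approximating curves can be taken disjoint from that axis.*

*Proof.* We treat the first axis; the second is symmetric. Let $\theta_*$ be the line $(Je)_1=0$. There $G_1$ has a simple pole with nonzero residue $\alpha$, because $V_0\ne0$. The component $G_2$ is analytic there. It is nonzero, because $g'\ne0$ forces the zero of $G_2/G_1$ to be simple.

Take the arcs supplied by Lemma 3. On them $\varphi-\theta=O(h)$ and $d\varphi/d\theta=1+O(h^{1/2})$. Each arc therefore crosses $\varphi=\theta_*$, at some radius $r_*\le h$.

Put $\varphi-\theta_*=r_*^3/\tau$, with $\tau$ in a compact interval not containing $0$. Horizontality means $|d\sqrt r/d\theta|\le1/2$, so $r/r_*\to1$ in $C^1$, as a function of $\tau$, when $h\to0$. By (3.1), $\Phi\to(\alpha\tau,0)$ in $C^1$, and $\Phi_2\ne0$. The choice between $\theta_*$ and $\theta_*+\pi$ affects only the sign of $\alpha$. $\square$

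These lemmas give the main criterion.

THEOREM 1. *Let $F:\mathbb R^2\to\mathbb R^2$ be real entire, and let $x^*$ be a strictly expanding root for M4.*

*(a) The basin $\mathcal B(x^*)$ has Lebesgue density one at $x^*$.*

*(b) The basin $\mathcal B(x^*)$ is meagre in $\mathbb R^2$.*

*(c) Let $x^{**}$ be another expanding root. Suppose that a line through $x^*$ parallel to a coordinate axis contains a closed unit segment that avoids $x^*$ and has its midpoint within the capture radius of $x^{**}$. Then every open set that meets $\mathcal B(x^*)$ in positive measure meets $\mathcal B(x^{**})$ in positive measure.*

*Proof.* Part (a) follows from Lemma 2.

The map $\Phi$ is holomorphic outside the zero set of the nonzero entire function $\det D\cdot\prod_iF_i(x)F_i(w)$. This domain in $\mathbb C^2$ is connected, and by (3.1) the Jacobian determinant of $\Phi$ does not vanish identically on it. Hence $\Phi$, and by induction every $\Phi^k$, is a local diffeomorphism on an open subset of $\mathbb R^2$ of full measure. In particular, preimages of null sets are null, and preimages of nowhere dense sets are nowhere dense.

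Let $Y$ be the set of points whose orbits stay in $\Omega$. Then $\mathcal B(x^*)\subset\bigcup_k\Phi^{-k}Y$. By Lemma 6, almost every point of this union is sent into $\mathcal D$ by an iterate that is a local diffeomorphism at that point. Lemmas 7 and 4 now give (c).

For (b), suppose that $Y$ is dense in a nonempty open set $U$. Almost every point of $U$ has all its iterates defined, and by continuity such a point lies in $Y$. So some iterate maps an open subset of $U$ onto an open set meeting $\mathcal D$. By Lemma 7, a nonempty open subset of $U$ is later mapped outside $\Omega$. This contradicts the density of $Y$. Thus $Y$ is nowhere dense, and (b) follows. $\square$

REMARK 2. The proof shows that the initial points at which M4 eventually breaks down form a null, meagre set. Theorem 1 is therefore independent of any convention for division by zero.

## 4. Three-step iterations

One system serves for M6, M7 and M8. Put

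$$
s(x)=\bigl(\sin x_1,\ \sin(\sqrt2x_1+x_2)-\sqrt2\sin x_1\bigr),
$$
$$
P(e)=\bigl(-e_1^2+4e_1e_2+e_2^2,\ e_1^2+4e_1e_2-e_2^2\bigr),\qquad F(x)=s(x)+P(s(x)). \tag{4.1}
$$

This system is periodic under the lattice $\mathcal L=\{2\pi(j,\,l-\sqrt2j):j,l\in\mathbb Z\}$. At each lattice point it has a root with $J=I$ and $Q(e,e)=P(e)$. Assume that $\kappa=1+\gamma\notin\{0,1,-1\}$.

LEMMA 8. *For M6, M7 and M8, the origin is an expanding root of (4.1), and the line $e_1=0$ is free.*

*Proof.* At $e=(1,t)$ we have $q=\kappa P$ and

$$
Lv=(1+\kappa)(v_2-tv_1)W,\qquad W=\Bigl(2+t,\ -\frac{1+2t}{t}\Bigr).
$$

Put $c(t)=P_2-tP_1=(1-t)(1+6t+t^2)$. Up to the factor $\kappa(1+\kappa)^2$, formula (2.1) gives

$$
\begin{aligned}
G&=-\frac{c(t)(1+t)(1+t+t^2)}{t}\,W&&\text{(M6)},\\
G&=\frac{c(t)(t^4-4t^3-18t^2-4t+1)}{t}\Bigl(\frac{2+t}{P_1},\,-\frac{1+2t}{P_2}\Bigr)&&\text{(M7, M8)}.
\end{aligned}
$$

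For M6, take $V=(t(2+t),-1-2t)$ and $\omega=e^{2\pi i/3}$. Then $V_2-\omega V_1=-\omega(t-\omega)^2$, so (2.2) gives $g'=2$.

For M7 and M8, take $V=((2+t)P_2,-(1+2t)P_1)$ and $\omega=i$. Then
$$V_2-iV_1=-(t+i)\bigl((2-i)t^2+8t+2+i\bigr).$$
The zeros are $-i$ and $(-4\pm\sqrt{11})(2+i)/5$, all in the lower half-plane. The first contributes $-1$ to (2.2), so $g'<-1$.

In both cases the slope $-2$ lies outside $Z$ and is mapped to $\infty$, which is the line $e_1=0$. It remains to show that no preimage of $-2$ lies in the forward orbit of $Z$.

For M6 this orbit lies in $\mathbb Q(\sqrt2)\cup\{\infty\}$, whereas the preimages are $(-1\pm\sqrt3)/2$.

For M7 and M8 the quartic above is reciprocal. Hence every finite slope in $Z$, and in its forward orbit, has degree a power of two over $\mathbb Q$. The preimages of $-2$ are the zeros of $4t^3+5t^2-16t-5$. This cubic has no zero modulo $7$, so it is irreducible. $\square$

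THEOREM 2. *Apply M6, M7 or M8 to (4.1), with $\gamma\notin\{0,-1,-2\}$, and let $x^*\in\mathcal L$. There is a set $\mathcal D\subset\mathcal B(x^*)$ of density one at $x^*$ such that every open set meeting $\mathcal D$ meets infinitely many other basins in positive measure. In particular, the interior of $\mathcal B(x^*)$ has density zero at $x^*$.*

*Proof.* By periodicity take $x^*=0$, and let $\mathcal D$ be as in Section 2. We compute $\Phi$ near the curve $F_1=0$, using the local coordinates $F_1(x)$ and $\xi=x_2$. Let $m=1$ for M6 and M7, and $m=2$ for M8. Substitute

$$
\xi=\pm\varepsilon^m,\qquad F_1(x)=\xi^2\varepsilon/\tau,
$$

where $\tau$ ranges over a compact subinterval of $(0,\infty)$. Below, $\sim$ means equality of each component up to a factor that is analytic in $(\varepsilon,\tau)$ and equals $1$ at $\varepsilon=0$.

We have $x_1\sim-\xi^2$ and $F_2(x)\sim\xi$. Consequently

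$$
F(w)\sim\bigl((\kappa^2-1)\xi^2,\ \kappa\xi\bigr),\qquad y\sim F(y)\sim D^{-1}F(y)\sim\kappa\xi^2(1,-1).
$$

All denominators have nonzero leading coefficients. So every quantity in the iteration is an integer power of $\varepsilon$ times an analytic function of $(\varepsilon,\tau)$. In the first component,

$$
\Theta_1\sim\frac{\kappa\tau}{\varepsilon},\qquad R_1\sim\frac{\kappa}{\kappa^2-1},\qquad z_1\sim(D^{-1}F(z))_1\sim-\frac{\kappa^2\tau\xi^2}{\varepsilon},\qquad S_1\sim-\frac{\kappa\tau}{\varepsilon}.
$$

In the second component, $\Theta_2,R_2=O(\xi)$ and $z_2=O(\xi^3)$. Both $F_2(z)$ and $(D^{-1}F(z))_2$ are $O(\xi^2)$. Hence $H_2=O(1)$ and $\Phi_2=O(\xi^2)$.

For the three methods in turn, $H_1\sim\Theta_1$, $H_1\sim\Theta_1R_1$ and $H_1\sim-\Theta_1^3$. Thus $\Phi$ extends analytically to $\varepsilon=0$, where

$$
\Phi=(\alpha\tau^{2m},0),\qquad \alpha=\kappa^3,\quad \frac{\kappa^4}{\kappa^2-1},\quad -\kappa^5\quad\text{respectively}. \tag{4.2}
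$$

Now let $U$ be an open set meeting $\mathcal D$, and take the arcs of Lemma 3 about the line $e_1=0$. On them $\sigma=F_1(x)/r$ is a regular parameter, and it vanishes at some radius $r_*\le h$. For $|\sigma|\le r_*$, horizontality gives $r/r_*\to1$ as $h\to0$. It also bounds the $\sigma$-derivatives of $\log r$ and $\log\varepsilon$ by $O(r^{-1/2})$. Since $\tau=\xi^2\varepsilon/(r\sigma)$,
$$d\log\tau=-(1+O(r^{1/2}))\,d\log\sigma\qquad(0<\sigma\le r_*).$$
Therefore any given compact interval of positive $\tau$ parametrizes a subarc, on which $\varepsilon$ and $d\varepsilon/d\tau$ tend to zero with $h$.

By (4.2), $U$ reaches every compact segment of one open half of the first axis. Since $\sqrt2$ is irrational, this half-axis passes within $d_0$ of infinitely many points of $\mathcal L$ and contains none of them. By periodicity, $d_0$ is the same at all lattice points. Lemma 4 completes the proof. $\square$

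## 5. Construction and extension of systems with intermingled basins

It remains to find strictly expanding roots. Let $A=\begin{pmatrix}1&2\\2&1\end{pmatrix}$.

LEMMA 9. *Suppose that*
$$F(e)=\operatorname{diag}(\alpha_1,\alpha_2)\,A\bigl(e+c(e_2^2,e_1^2)\bigr)+O(|e|^3),\qquad c\alpha_1\alpha_2\ne0,\quad\alpha_1\ne\alpha_2 .$$
*Then the origin is strictly expanding for M4 for all sufficiently small $\gamma\ne0$.*

*Proof.* Since $G$ is proportional to $c^2$, take $c=1$. Put $v=Ke$, $a=Ae$ and $b=Av$. Then $q=(e_2v_2,e_1v_1)$ and

$$
\begin{aligned}
G_1&=(e_2+v_2)q_2-q_1(q_1+2q_2)(1/a_1+1/b_1),\\
G_2&=(e_1+v_1)q_1-q_2(2q_1+q_2)(1/a_2+1/b_2).
\end{aligned}\tag{5.1}
$$

We have $b_1=a_1+\gamma(\alpha_1a_1+2\alpha_2a_2)$ and $b_2=a_2+\gamma(2\alpha_1a_1+\alpha_2a_2)$. So the four forms are pairwise independent for small $\gamma\neq0$.

Let $e=(1,t)$ and $\omega=e^{2\pi i/3}$, and consider the polynomial
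$$\Pi_\gamma(t)=a_1a_2b_1b_2\,(G_2-\omega G_1).$$
At $\gamma=0$,

$$
G=2(1-t^3)\Bigl(\frac{t}{1+2t},-\frac1{2+t}\Bigr),\qquad
\Pi_0=2\omega(1+2t)(2+t)(t-1)(t-\omega)^3(t-\bar\omega).
$$

We show that the three real zeros move into the upper half-plane.

*The zero near $-1/2$.* Let $t_a\ne t_b$ be the real zeros of $a_1$ and $b_1$. Near $-1/2$,

$$
\frac{G_1}{G_2}=\frac{\nu_a}{t-t_a}+\frac{\nu_b}{t-t_b}+f(t).
$$

Here $\nu_a,\nu_b\to3/16$, and $f$ is holomorphic, uniformly bounded and real on the real axis. Neither $t_a$ nor $t_b$ is a zero of $\Pi_\gamma$, so at the zero $G_1/G_2=\bar\omega$. Taking imaginary parts gives

$$
\operatorname{Im}t\,\Bigl(\frac{\nu_a}{|t-t_a|^2}+\frac{\nu_b}{|t-t_b|^2}+O(1)\Bigr)=\frac{\sqrt3}2 .
$$

The bracket tends to $+\infty$, so $\operatorname{Im}t>0$.

*The zero near $-2$.* Apply the same argument to the equation $G_2/G_1=\omega$. The two residues now tend to $-3/4$, and again $\operatorname{Im}t>0$.

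*The zero near $1$.* Put
$$k=(K+I)^{-1}(K-I)\mathbf 1=\tfrac{3\gamma}2(\alpha_1,\alpha_2)+O(\gamma^2).$$
At $e=\mathbf 1-k$ we have $v=\mathbf 1+k$, and (5.1) gives

$$
G_1=2k_2^2-2k_1^2+\tfrac23(2k_1^2+k_2^2)-\tfrac29(k_1+2k_2)^2+O(|k|^4).
$$

The formula for $G_2$ is obtained by exchanging the indices. Hence
$$G_1+G_2=\tfrac89(k_1-k_2)^2+O(|k|^4)=2\gamma^2(\alpha_1-\alpha_2)^2+O(\gamma^3).$$

At the real slope $t_\gamma=(1-k_2)/(1-k_1)$, the function $G_2-\omega G_1$ is $O(\gamma^2)$, and its $t$-derivative is $2e^{i\pi/3}+O(\gamma)$. Its zero is therefore
$$t_\gamma-\tfrac12e^{-i\pi/3}(G_2-\omega G_1)+O(\gamma^3).$$
The imaginary part is $\frac{\sqrt3}4(G_1+G_2)+O(\gamma^3)$, which is positive.

Thus $\Pi_\gamma$ has degree seven and no real zero, so $V_0$ has no nontrivial real zero. In (2.2), the three zeros near $\omega$ and the zero near $\bar\omega$ together contribute $2+o(1)$, uniformly in $t$. The other three contributions are positive. Hence $g'\ge2-o(1)$ and $\deg g=5$. $\square$

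Define

$$
f_1=2\sin x_1+\sin^2x_2,\qquad f_2=2\sin x_2+\sin^2x_1,\qquad F^\circ=(f_1+2f_2,\ 4f_1+2f_2).
$$

The roots of $F^\circ$ are exactly the points of $\pi\mathbb Z^2$, and all are simple.

THEOREM 3. *There is $\gamma_0>0$ such that, for each $\gamma$ with $0<|\gamma|<\gamma_0$, some $\varepsilon>0$ has the following property. Let $\mathcal P\subset\pi\mathbb Z^2$ be a finite or infinite set that is connected through nearest neighbours. Let $F$ be real entire and within $\varepsilon$ of $F^\circ$ in the $C^6$ norm on the unit discs about the points of $\mathcal P$. Then $F$ has a simple root near each point of $\mathcal P$, and the basins of these roots under M4 satisfy:*

*(a) each has density one at its root;*

*(b) each is meagre, and in particular contains no disc;*

*(c) an open set that meets one of them in positive measure meets all of them in positive measure.*

*Proof.* At $x^*=\pi(j,l)$, put $\Sigma=\operatorname{diag}((-1)^j,(-1)^l)$. The substitution $x=x^*+\Sigma e$ conjugates M4 for $F^\circ$ to M4 for $\Sigma F^\circ(x^*+\Sigma e)$. This system satisfies Lemma 9 with $\alpha_1=\pm2$, $\alpha_2=\pm4$ and $c=1/2$. There are only four cases, so one $\gamma_0$ serves for all the roots.

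Fix $\gamma$. For small $\varepsilon$ the roots persist and remain strictly expanding in the same inner products. The $C^6$ bound gives uniform $C^2$ bounds, in $(r,\theta)$, for the five quotients at the start of the proof of Lemma 1. These are the only quotients needed for M4. The lower bounds on $|V_0|$, on $|g'|-1$, and on the sizes and mutual angles of the four linear forms are also uniform. So $\eta$, $r_0$, $C_0$ and the capture radius $d_0$ can be chosen independently of the root and of the perturbation.

Decrease $\varepsilon$ until the roots move by much less than $d_0$. Then every ordered pair of neighbouring roots satisfies the hypothesis of Theorem 1(c). Theorem 1 and the connectedness of $\mathcal P$ give all three assertions. $\square$

Taylor polynomials of $F^\circ$ approximate it on any finite union of discs. Also, the iteration depends on $\gamma$ and $F$ only through the product $\gamma F$. This gives the following consequence.

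COROLLARY 1. *For every $\gamma\ne0$ and $N\ge2$, there are a degree $d$ and a nonempty open set of planar polynomial systems of degree at most $d$, each having $N$ simple roots whose M4 basins satisfy (a)–(c).*

COROLLARY 2. *Let $n>2$ and take $\gamma_0<1$. Assertions (a)–(c) of Theorem 3 remain true in $\mathbb R^n$ after the equations $x_i+x_i^2=0$, $3\le i\le n$, are appended. The roots are extended by zeros.*

*Proof.* The iteration splits into the planar iteration and $n-2$ copies of a scalar rational map. This scalar map attracts neighbourhoods of both $0$ and $-1$, so it is not constant and breaks down on only countably many orbits. Its basin at $0$ therefore contains an interval about $0$, apart from a countable set. The new basins are products of the planar basins with one fixed set of density one at the origin. This gives (a) and (b), and (c) follows by considering open boxes. $\square$

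REMARK 3. Each component of $F^\circ$ is a sum of functions of one variable. For such systems the usual coordinate-wise divided difference equals $D$. The conclusions for $F^\circ$ therefore also hold for that implementation.

EXAMPLE 1. Take $0<c<1/3$ and
$$F(x)=\operatorname{diag}(1,2)\,A\bigl(x+c(\sin^2x_2,\ \sin^2x_1)\bigr).$$
The origin is the only root. Here $D=J(I+cB)$ with $\|B\|_\infty\le1$, and so
$$\|y\|_\infty\le\frac{2c}{1-c}\|x\|_\infty .$$
Thus the first substep alone, which is Steffensen's method, converges from every initial point. By Lemma 9 and Theorem 1, for small $\gamma\ne0$ the full method M4 converges to the root only from a meagre set. This holds however small the nonlinearity $c$ is.

## 6. Conclusions

For M4, point-wise division can remove the whole interior of the basin of a simple root while leaving its density at the root equal to one. It can also intermingle any number of basins. Both effects occur on an open set of planar systems. For these systems, no finite-precision knowledge of a typical successful initial point determines which root will be found.

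We have proved openness only for M4 in the plane. For M6, M7 and M8 we have proved the density statement of Theorem 2, and not that the interior of the basin is empty. We make no claim about the basins of the test problems in [1].
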